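\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\beps}{\bar\varepsilon}
\newcommand{\y}{\mathbf{y}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\dif}[1]{[\![#1]\!]}

\title{The Diffraction Limit Is a Computational Threshold\\ for Bayesian Wave Imaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work determines when the posterior of a standard nonlinear wave-imaging problem can be sampled in polynomial time. The unknown is a weakly scattering three-dimensional acoustic medium. The data are noisy far-field measurements in all directions and at all wavenumbers up to $\Omega$. The prior is a Mat\'ern-type Gaussian measure, truncated at spatial frequency $K$, whose score is known exactly. We prove a sharp transition at the diffraction limit $K=2\Omega$. If $K$ is below it by any constant factor, a preconditioned Langevin algorithm started at zero samples the posterior in polynomial time. If $K$ is above it by any constant factor, no polynomial-time algorithm keeps its total variation error away from one, unless learning with errors is easy. For smooth enough priors this includes the function-space limit $K=\infty$. The lower bound chooses only the true medium; the prior and the acquisition are fixed in advance. It follows from a rigidity theorem for multiple scattering, which shows that it is already hard to find any weak medium that fits the data.
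\end{abstract}

\section{Introduction}

In a Bayesian inverse problem, a prior distribution on an unknown parameter is combined with noisy measurements, and the answer is the resulting \emph{posterior distribution} \cite{stuart}. When the measurements are governed by a partial differential equation (PDE), the unknown is a function and the forward map is usually nonlinear. One then hopes for a sampler whose guarantees survive as the discretization is refined.

Score-based diffusion models \cite{song} supply flexible priors for this task, and they can be defined on function spaces \cite{pidstrigach}. Building on \cite{sun}, Baldassari, Siahkoohi, Garnier, S\o lna and de Hoop \cite{source} placed such a prior inside a Langevin algorithm, $\infty$-PMC-RED. For Gaussian priors they gave a dimension-free bound on a relative Fisher information, without log-concavity of the likelihood, and they applied the algorithm to acoustic wave imaging. Their bound expresses stationarity and does not control the distance to the posterior. They left open the computational complexity of sampling, with the aim of weakening the assumptions on the forward map used by Nickl \cite{nicklbook}.

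In this work, we answer this question for acoustic imaging of weak scatterers from complete far-field data. The answer depends on one classical number. Waves of wavenumber at most $\Omega$, scattered once, sense the spatial frequencies of the medium up to $2\Omega$ \cite{wolf}. We show that \emph{posterior sampling is tractable when the discretization stops short of this limit, and as hard as lattice problems once it goes past it}.

\paragraph{Related Work}
Fisher information guarantees for non-log-concave sampling go back to \cite{bala}; see \cite{chewi} for recent bounds. Dimension-free guarantees in stronger metrics are known for structured targets such as Gaussian mixtures \cite{mixtures}. For nonlinear PDE models, Nickl and Wang \cite{nicklwang,nicklbook} prove polynomial-time sampling under gradient stability, given a suitable initializer. Wang \cite{wang} constructs such an initializer for Darcy flow. Our upper bound uses the same convexity principle and is the easy half of the result.

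On the negative side, Bandeira, Maillard, Nickl and Wang \cite{bandeira} construct regression maps for which local Markov chains, started at an unfavorable point, need exponential time under Gaussian priors. Hardness for all efficient algorithms is known for linear measurements with specially chosen non-Gaussian priors \cite{gupta,bruna,moitra}, and for learning periodic neurons \cite{zadik}. These results build the difficulty into the prior or into the forward map. Here both are standard, and we locate the transition.

Whether multiple scattering reveals subwavelength structure has long been debated; compare \cite{simonetti} and \cite{markel}. We show that it imposes subwavelength constraints that are computationally hard to satisfy. The proof borrows several ideas. Second-order effects of a fine structure depend on its local power spectrum, as in small-amplitude homogenization \cite{tartar}. Nonnegative polynomials localize a positive measure from its moments \cite{decastro}. Third-order effects reveal sums of three phases, as in three-beam crystallography \cite{weckert}. Binary expansion of lattice equations \cite{blmr} and the splitting of long sums by auxiliary variables \cite{aik} are standard in cryptography.

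\paragraph{Our Contribution}
\begin{itemize}
\item We prove that $K=2\Omega$ is a sharp threshold for polynomial-time posterior sampling, with the same prior family, data and noise level on both sides (Theorem \ref{thm:main}).
\item We prove a lower bound that involves no prior: fitting the data by any weak medium is hard (Theorem \ref{thm:fit}). It rests on a rigidity statement for arbitrary bounded media of small contrast (Lemma \ref{lem:rigid}).
\item We deduce that exact scores, preconditioning and annealing cannot give $\infty$-PMC-RED polynomial complexity beyond the diffraction limit (Corollary \ref{cor}).
\end{itemize}

\section{Background}

\subsection{The Bayesian Approach to Inverse Scattering}
Let $Q=(0,\pi)^3$ and $H=L^2(Q;\mathbb R)$, with functions extended by zero. The squared slowness of the medium is $1+X$. Incoming and outgoing wave vectors range over
\[
\cM=\{(p,p')\in\mathbb R^3\times\mathbb R^3:\ |p|=|p'|\le\Omega\}.
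\]
With $\omega=|p|$, let $U$ solve $\Delta U+\omega^2(1+X)U=0$, with $U-e^{\ii p\cdot x}$ outgoing. Equivalently \cite{colton},
\[
U=e^{\ii p\cdot x}+T(XU),\qquad Tf(x)=\omega^2\int\frac{e^{\ii\omega|x-x'|}}{4\pi|x-x'|}f(x')\,dx'.
\]
Up to the known factor $\omega^2/4\pi$, the far field is
\[
A(X;p,p')=\int e^{-\ii p'\cdot x}X(x)U(x)\,dx.
\]
Given $N$ pairs $(p_j,p_j')\in\cM$, we observe
\begin{equation}\label{eq:data}
\y=\cA(X_0)+\sigma\boldsymbol\zeta,\qquad \cA(X)=\big(A(X;p_j,p_j')\big)_{j\le N},
\end{equation}
where $\boldsymbol\zeta$ is a standard Gaussian vector in $\mathbb C^N=\mathbb R^{2N}$. For a prior $\mu_0$, the posterior is
\[
\mu^\y(dX)\propto e^{-\Phi(X)}\mu_0(dX),\qquad \Phi(X)=|\cA(X)-\y|^2/2\sigma^2 .
\]
Our results use $\cA$ only on media with $\|X\|_\infty\le\Omega^{-3}$. They hold for any measurable definition of $\cA$ elsewhere.

\subsection{Formulation of Learning with Errors}
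Fix an integer $c\ge1$. In dimension $n_0$, let $M$ be the smallest prime above $n_0^{c+1}$ and let $\mathbf s$ be uniform in $\mathbb Z_M^{n_0}$. A learning with errors (LWE) sample is a pair $(\mathbf c,\langle\mathbf c,\mathbf s\rangle+e\bmod M)$. Here $\mathbf c$ is uniform in $\mathbb Z_M^{n_0}$, and $e$ is a centered Gaussian of standard deviation $Mn_0^{-c}/\sqrt{2\pi}$, rounded to an integer.

\begin{assumption}\label{ass:lwe}
For every $c$, no randomized polynomial-time algorithm distinguishes polynomially many LWE samples from uniform pairs with an advantage bounded away from zero for all large $n_0$.
\end{assumption}

\begin{remark}
By Regev \cite[Theorem 1.1 and Section 4]{regev}, such an algorithm would give a polynomial-time quantum algorithm approximating the lattice problems \textup{GapSVP} and \textup{SIVP}, in the worst case, within $\tilde O(n_0^{c+1})$.
\end{remark}

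\section{Mat\'ern Priors in Infinite Dimensions}

Let $e_k(x)=(2/\pi)^{3/2}\prod_l\sin(k_lx_l)$, $k\in\mathbb N^3$, be the Dirichlet eigenfunctions of $Q$. For $K\le\infty$, let $H^K$ be the closed span of those with $|k|\le K$, and let $P^K$ be the projection onto it. The prior $\mu_0$ is the law of
\begin{equation}\label{eq:prior}
X=\delta\sum_{|k|\le K}|k|^{-\alpha}g_ke_k,\qquad g_k\ \text{i.i.d. }\mathcal N(0,1).
\end{equation}
As in \cite{nicklwang,nicklbook}, the truth is a fixed smooth function. We take it in the Cameron--Martin unit ball
\[
\cU^K=\Big\{X_0\in H^K:\ \sum_k|k|^{2\alpha}\langle X_0,e_k\rangle^2\le\delta^2\Big\}.
\]
The algorithm $\infty$-PMC-RED of \cite{source} is
\begin{equation}\label{eq:pmc}
X_{j+1}=X_j+\gamma\big(C^{\vartheta-1}S(\tau,X_j)-C^\vartheta\nabla\Phi(X_j)\big)+\sqrt{2\gamma}\,Z_j,\qquad Z_j\sim\mathcal N(0,C^\vartheta),
\end{equation}
where $S$ is the score of the prior diffused with noise covariance $C$. When $C$ is the covariance of \eqref{eq:prior}, the score is exactly $S(\tau,x)=-x$ \cite[Proposition 1]{source}. Thus no score has to be learned.

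\begin{assumption}\label{ass:scale}
The numbers $\alpha>3$, $\beta\ge20$ and $a\ge20\alpha+300$ are fixed rationals, and the integer $\Omega$ tends to infinity. The prior amplitude is $\delta=\Omega^{-a}$ and the noise level is $\sigma=\delta^\beta$. The pairs $(p_j,p_j')$ form a $\delta^5$-net of $\cM$ with $N=O\big((\Omega/\delta^5)^5\big)$ points, and they can be listed in time polynomial in $\Omega$.
\end{assumption}

\begin{remark}
A regular grid in frequency and angles is such a net. The quantities $N$, $1/\delta$ and $1/\sigma$ are all polynomial in $\Omega$, so ``polynomial time'' may refer to any of them. The exponents have not been optimized.
\end{remark}

\section{Our Result: A Threshold at the Diffraction Limit}

\subsection{Definition of the Sampling Error}
An algorithm can return only finitely many coefficients, so we ask for few of them.

\begin{definition}
A sampler receives $\y$ and returns values for the coefficients $\langle X,e_k\rangle$, $|k|\le\min(K,3\Omega)$. Its error is
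\[
\sup_{X_0\in\cU^K}\mathbb E_\y\,\mathrm{TV}\big(\text{law of the output given }\y,\ \text{law of these coefficients under }\mu^\y\big),
\]
with $\y$ drawn from \eqref{eq:data}. Both laws are rounded to a fixed inverse-polynomial precision, at least as fine as $\delta^2$.
\end{definition}

\subsection{Theoretical Complexity Analysis}

\begin{theorem}[Computational diffraction limit]\label{thm:main}
Let Assumption \ref{ass:scale} hold.
\begin{enumerate}
\item[(i)] Fix $\rho<1$ and let $K\le2\rho\Omega$. For every fixed $j$, a projected version of \eqref{eq:pmc}, started at zero, has error $O(\Omega^{-j})$ and runs in polynomial time.
\item[(ii)] Fix $\rho>1$ and let $2\rho\Omega\le K\le\delta^{-1/40}$. Under Assumption \ref{ass:lwe}, the error of every polynomial-time sampler has upper limit $1$ as $\Omega\to\infty$. If $\alpha\ge40\beta+1005$, this holds for all $2\rho\Omega\le K\le\infty$.
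\end{enumerate}
\end{theorem}

Part (ii) comes from a statement about full-waveform inversion itself. Put
\[
\eps=\delta\,\Omega^{-\alpha-1},\qquad \beps=\eps^{9/10}.
\]
We say that $X\in H$ \emph{fits the data} if $\|X\|_\infty\le\beps$ and $\max_j|A(X;p_j,p_j')-y_j|\le\delta^5$. No smoothness or band limit is imposed on $X$.

\begin{theorem}[Hardness of fitting the data]\label{thm:fit}
Let Assumptions \ref{ass:lwe} and \ref{ass:scale} hold. Fix $\rho>1$ and $\pi_0>0$, and let $2\rho\Omega\le K\le\infty$. No polynomial-time algorithm has the following property for all large $\Omega$: for every $X_0\in\cU^K$ with $\|X_0\|_\infty\le7\eps$, it returns with probability at least $\pi_0$ the coefficients $|k|\le3\Omega$, to accuracy $\delta^2$, of some medium that fits the data.
\end{theorem}

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:fit} (Sketch)]
Below the limit, single scattering is stably injective on $H^K$. This makes $\Phi$ convex on a ball that carries almost all of the posterior.

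Above the limit, take three wave vectors of equal length slightly larger than $2\Omega$ that sum to zero. The true medium consists of boxes, called wires. Each wire carries one of the three oscillations with a constant phase. The data depend on these phases only through their sums at the places where three wires meet. We lay out the wires so that the sums encode an LWE instance.

The main step is the converse: every weak medium with nearly the same data has the same wires, a constant phase on each, and the same phase sums up to sign. We continue the data analytically in the frequency. Double scattering then gives moments of a positive measure, which confine the spectrum and force the phases to be constant. Comparing two illumination directions isolates triple scattering, which gives the sums. A medium that fits the data therefore certifies that the LWE equations are solvable.

Complete proofs are in Appendices \ref{app:easy} and \ref{app:hard}.
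\end{proof}

\begin{corollary}[Complexity of $\infty$-PMC-RED]\label{cor}
In the setting of Theorem \ref{thm:main}(ii), no polynomial-time implementation of \eqref{eq:pmc} has error bounded away from $1$. This holds with the exact score and with any efficiently computable step sizes, preconditioner, annealing schedule and initialization.
\end{corollary}

\begin{remark}
The proof of (ii) uses two properties of the prior. It needs $\mu_0(\|X-X_0\|_\infty\le\sigma/N)\ge e^{-\mathcal E}$ at the media $X_0$ of Appendix \ref{app:hard}, for some $\mathcal E\le N$, and it needs $\mu_0(\|X\|_\infty>\beps)=o(e^{-\mathcal E})$. Any prior with these properties, learned or not, obeys the same lower bound.
\end{remark}

\begin{remark}
The reduction calls the sampler once, as a black box. If Assumption \ref{ass:lwe} holds for polynomial-size circuits, then so do the lower bounds. They then cover polynomial-size networks after any amount of offline training.
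\end{remark}

\section{Discussion and Conclusion}

We located the boundary of polynomial-time posterior sampling in a nonlinear wave-imaging problem. The Fisher information bounds of \cite{bala,source} see no difference between $K=1.9\,\Omega$ and $K=2.1\,\Omega$. Yet the first posterior can be sampled efficiently, while for the second no efficient algorithm can be relied on even to fit the data. So a polynomial-time theory for function-space samplers cannot rest on smoothness of the forward map and accuracy of the score alone. It needs some restriction on the modes that the linearized problem does not see.

The result has limits. It is asymptotic, and it concerns small contrast and very accurate data. The lower bound is for the worst truth in $\cU^K$ and says nothing about a truth drawn from the prior. We do not treat the window $K=(2+o(1))\Omega$. Finally, Step 5 of Lemma \ref{lem:rigid} uses two independent directions orthogonal to a given vector, so the proof does not apply in the plane.

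\appendix

\section{Proof of the Upper Bound}\label{app:easy}

\subsection{Useful Results on the Born Series}\label{app:born}
Throughout, $\Omega$ is large. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the fixed parameters. A quantity is \emph{negligible} if it is $O(\Omega^{-j})$ for every $j$. We write $\hat f(\xi)=\int fe^{-\ii\xi\cdot x}dx$ and call the support of $\hat f$ the \emph{spectrum} of $f$. On $\mathbb C^N$ we put $\|\cdot\|_N=N^{-1/2}|\cdot|$.

Let $\|f\|_*=\|f\|_1+\|f\|_\infty$. Splitting the kernel of $T$ at distance one gives $\|Tf\|_\infty\le\Omega^2\|f\|_*$. Hence the forms
\[
\cB_j(f_1,\dots,f_j)=\int e^{-\ii p'\cdot x}f_j\,T\big(f_{j-1}\cdots T(f_1e^{\ii p\cdot x})\big)\,dx
\]
satisfy
\begin{equation}\label{eq:born}
|\cB_j(f_1,\dots,f_j)|\le\Omega^{2(j-1)}\textstyle\prod_l\|f_l\|_*.
\end{equation}
For $X\in H$ with $\|X\|_\infty\le\Omega^{-3}$, we therefore have $A(X;p,p')=\sum_{j\ge1}\cB_j(X,\dots,X)$, with first term $\hat X(p'-p)$. Termwise differentiation gives the following on this set of media.
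\begin{itemize}
\item[(B1)] $|DA(X)f-\hat f(p'-p)|\lesssim\Omega^2\|X\|_\infty\|f\|_\infty$ and $|D^2A(X)(f,f)|\lesssim\Omega^2\|f\|_\infty^2$. In particular $|A(X)-A(X')|\lesssim\|X-X'\|_\infty$.
\item[(B2)] $A(X;\cdot)$ is $1$-Lipschitz on $\cM$.
\item[(B3)] The terms of order above $J$, and their first two derivatives in $X$, sum to $O(\Omega^{3-J})$.
\end{itemize}
For fixed $j$, suppose the $f_l$ are efficiently computable, supported in $Q$, and polynomially bounded together with their gradients. Then $\cB_j$ can be computed to any inverse-polynomial accuracy in polynomial time. Indeed, it is an integral in fixed dimension: remove an inverse-polynomial neighborhood of the integrable singularities and take a Riemann sum.

\subsection{Localization of the Posterior}

\begin{lemma}\label{lem:post}
Assume $K\le\delta^{-1/40}$ or $\alpha\ge40\beta+1005$, and let $X_0\in\cU^K$. Let $G$ be the event $\|\boldsymbol\zeta\|_N\le2$, whose complement has negligible probability. There is $\mathcal E\lesssim\min(K,\delta^{-1/40})^3\log\Omega$ such that
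\[
\mathbb E[\mathbf 1_G\,\mu^\y(B)]\lesssim e^{\mathcal E}\mu_0(B)\quad\text{for every Borel set }B,
\]
and, on $G$,
\[
\mu^\y\big(\|\cA(X)-\cA(X_0)\|_N>8\sigma\big)\lesssim e^{\mathcal E-16N}.
\]
\end{lemma}

\begin{proof}
Put $t=\sigma/(N\delta)$, so that $t\ge\delta^{\beta+25}$, and $K_1=\min(K,\delta^{-1/40})$. Suppose that $|g_k|\le ct$ for $|k|\le K_1$, with $c$ a small constant, and that $|g_k|\le|k|$ for $K_1<|k|\le K$. If the second range is not empty, it contributes $O(\delta K_1^{4-\alpha})=o(\delta t)$ to $\|X\|_\infty$, by the condition on $\alpha$. So $\|X\|_\infty\le\sigma/N$. This event has prior probability at least $e^{-O(K_1^3\log\Omega)}$. By the Cameron--Martin formula, shifting a symmetric set by $X_0\in\cU^K$ leaves at least a fraction $e^{-1/2}$ of its mass. Hence $\mu_0(\|X-X_0\|_\infty\le\sigma/N)\ge e^{-\mathcal E}$.

Let $L(X)=e^{\Phi(X_0)-\Phi(X)}$ and $b=\|\cA(X)-\cA(X_0)\|_N/\sigma$. On $G$ we have $|\log L+Nb^2/2|\le2Nb$. On the ball just considered, (B1) gives $b\lesssim1/N$. Thus $\int L\,d\mu_0\gtrsim e^{-\mathcal E}$ on $G$. The first claim follows from $\mathbb EL(X)=1$. The second follows because $\log L\le-16N$ when $b>8$.
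\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(i)}
\begin{proof}
For $f\in H^K$, the extension by zero lies in $H^1(\mathbb R^3)$ and $\|\nabla f\|_2\le2\rho\Omega\|f\|_2$. Therefore
\[
\int_{|\xi|\le2\Omega}|\hat f|^2\ge(1-\rho^2)\int|\hat f|^2,
\]
and $|\hat f(\xi_0)|\gtrsim\Omega^{-3/2}\|f\|_2$ for some $|\xi_0|\le2\Omega$. Since $|\nabla\hat f|\lesssim\|f\|_2$, the same lower bound holds for $|\hat f(p'-p)|$ on a ball of $\cM$ of radius $c\Omega^{-3/2}$ around $(-\xi_0/2,\xi_0/2)$. Comparing five-dimensional volumes, this ball contains a fraction $\gtrsim\Omega^{-25/2}$ of the net. So $\|D\cA(0)f\|_N\gtrsim\Omega^{-8}\|f\|_2$.

Use the coordinates $g$ of \eqref{eq:prior}. On the ball $|g|\le\Omega^2$ we have $\|X\|_\infty\lesssim\delta\Omega^2$ and, on the event $G$, $\|\cA(X)-\y\|_N\lesssim\delta\Omega^2$. By (B1) and $\|f\|_\infty\lesssim\Omega^{3/2}\|f\|_2$,
\[
\frac{\sigma^2}{N}D^2\Phi(X)(f,f)\ge\Big[\big(c\Omega^{-8}-O(\delta\Omega^{6})\big)^2-O(\delta\Omega^7)\Big]\|f\|_2^2\ge0 .
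\]
Thus $|g|^2/2+\Phi$ is $1$-strongly convex on the ball. The complement of the ball has prior mass at most $e^{-\Omega^4/4}$, so its expected posterior mass is negligible by Lemma \ref{lem:post}.

Replace $\cA$ by a Born polynomial in $g$ of large fixed degree, with numerically computed coefficients. By (B3), we can make the change in the potential $O(\Omega^{-j-1})$ in $C^2$ on the ball. Convexity is preserved, and the target moves by $O(\Omega^{-j-1})$ in total variation.

We now apply \cite[Theorem 1]{bel}. It concerns a convex potential on a convex body in $\mathbb R^D$ lying between the centered balls of radii $1$ and $R$, with gradient bounded by $L_1$ and $L_2$-Lipschitz. With a suitable step size, projected Langevin Monte Carlo from $0$ is within $\eta$ of the target in total variation after $\tilde O(R^6\max(D,RL_1,RL_2)^{12}\eta^{-12})$ steps. All these parameters are polynomial here. Apart from the projection and the numerical evaluation of $\cA$, this chain is \eqref{eq:pmc} with $\vartheta=1$ and the exact score.
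\end{proof}

\section{Proof of the Lower Bounds}\label{app:hard}

\subsection{Wire Media}
Decreasing $\rho$, we may assume that it is rational and that $1<\rho\le3/2$. Fix vectors $h_1,h_2,h_3$ of length $(1+\rho)\Omega$ in the plane $\xi_3=0$, with $h_1+h_2+h_3=0$. Put $h_{-i}=-h_i$ and $I=\{\pm1,\pm2,\pm3\}$. These six \emph{carriers} generate a hexagonal lattice. An integer combination $\sum_{i=1}^3\nu_ih_i$ vanishes if $\nu_1=\nu_2=\nu_3$, and otherwise has length at least $(1+\rho)\Omega>2\Omega$.

Let $3\le n\le\Omega^{1/10}$, $m=n^2$, and $\mathsf S\in\{0,1\}^{m\times n}$. A \emph{wire} is a closed box $W$ together with a class $i(W)\in\{1,2,3\}$. We use the following wires.
\begin{itemize}
\item For $c=0,\dots,2n+1$, column $c$ is $[2c,2c+1]\times[0,2m]\times[0,1]$, of class $1$. Columns $0$ and $2n+1$ each have a second copy, of class $3$.
\item For row $j\le m$, list the set $\{0,2n+1\}\cup\{2\nu-1,2\nu:\mathsf S_{j\nu}=1\}$ as $c_0<\dots<c_L$. Note that $L$ is odd. For $1\le l\le L$, segment $l$ of this row is $[2c_{l-1},2c_l+1]\times[2j-1,2j]\times[0,1]$. It has class $2$ if $l$ is odd and class $3$ if $l$ is even.
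\end{itemize}
Scale all boxes by $\ell=1/(2m)$ and translate them into $[1,2]^3$. Distinct wires of the same class are at distance at least $\ell$. Three wires of distinct classes have a common point exactly where a row crosses one of its columns $c_0,\dots,c_L$. Their intersection is then a cube $\Gamma$ of side $\ell$, called a \emph{gate}.

Give each wire a phase $\theta_W\in\mathbb R/2\pi\mathbb Z$. Let $\gamma_\Gamma(\theta)$ be the sum of the three phases at $\Gamma$. If $\Gamma_0,\dots,\Gamma_L$ are the gates of row $j$, the phases of the segments cancel in the alternating sum, and
\begin{equation}\label{eq:row}
\sum_{l=0}^L(-1)^{l+1}\gamma_{\Gamma_l}(\theta)=t_0(\theta)+\sum_{\nu=1}^n\mathsf S_{j\nu}\,t_\nu(\theta).
\end{equation}
Here $t_\nu$ is the phase of column $2\nu-1$ minus that of column $2\nu$. The number $t_0$ is the total phase of the two copies of column $2n+1$ minus that of the two copies of column $0$.

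Using a fixed smooth step function, choose $0\le\phi_W\le1$, equal to $1$ on $W$ and supported within $\ell/4$ of it in the maximum norm, with derivatives of order $j$ of size $O(\ell^{-j})$. Choose also a smooth $b_W\ge0$ supported in $W$, with integral $1$ and derivatives of order $j$ of size $O(\ell^{-3-j})$. Define
\[
V_\theta(x)=2\eps\sum_W\phi_W(x)\cos\big(h_{i(W)}\cdot x+\theta_W\big).
\]
Since $1/\ell\le\Omega^{1/4}$, integration by parts shows that $\hat\phi_W$ and $\hat b_W$ have negligible tails beyond $|\xi|=\Omega^{1/3}$. Hence the sine coefficients of $\phi_We^{\ii h_i\cdot x}$ and $b_We^{\ii h_i\cdot x}$ with $|k|>2\rho\Omega$ have a negligible absolute sum. Also $\|V_\theta\|_\infty\le6\eps$ and $\sum|k|^{2\alpha}\langle V_\theta,e_k\rangle^2\lesssim\eps^2\Omega^{2\alpha}=o(\delta^2)$. Thus
\begin{equation}\label{eq:truth}
P^KV_\theta\in\cU^K,\qquad\|P^KV_\theta\|_\infty\le7\eps,\qquad\|P^KV_\theta-V_\theta\|_\infty\ \text{is negligible}.
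\end{equation}

\subsection{Lemmas}
The first lemma says that the data can be computed from the gate phases alone.

\begin{lemma}[Simulation]\label{lem:sim}
Fix $J$. For each $(p,p')\in\cM$ there is a trigonometric polynomial $\Psi_{p,p'}$ in the variables $(\gamma_\Gamma)$, $1$-Lipschitz for the maximum norm, such that
\[
|A(V_\theta;p,p')-\Psi_{p,p'}(\gamma(\theta))|\lesssim\Omega^{3-J}\qquad\text{for all }\theta .
\]
Given $\mathsf S$, it can be evaluated to any inverse-polynomial accuracy in polynomial time.
\end{lemma}

\begin{proof}
By (B3), we need only the Born terms of order $j\le J$. Expand them as a sum over words $(W_1,i_1),\dots,(W_j,i_j)$, where $i_l=\pm i(W_l)$. A word contributes
\[
\eps^j\exp\Big(\ii\sum_l\operatorname{sgn}(i_l)\,\theta_{W_l}\Big)\,\cB_j(f_1,\dots,f_j),\qquad f_l=\phi_{W_l}e^{\ii h_{i_l}\cdot x}.
\]
Put $\Sigma_l=h_{i_1}+\dots+h_{i_l}$, and cut the word into blocks after each $l$ with $\Sigma_l=0$. Call the word \emph{admissible} if $\Sigma_j=0$ and the wires of each block have a common point. We claim that every other word is negligible.

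By \eqref{eq:born}, we may smoothly cut off each $\hat\phi_W$ at radius $\Omega^{1/2}$, at negligible cost. Set $\psi_1=f_1e^{\ii p\cdot x}$ and $\psi_{l+1}=f_{l+1}T\psi_l$, so that $\cB_j=\hat\psi_j(p')$. Since $T$ is a convolution, the spectrum of $\psi_l$ lies within $l\Omega^{1/2}$ of $p+\Sigma_l$. If $\Sigma_j\ne0$, then $|p+\Sigma_j-p'|\ge(\rho-1)\Omega$, and so $\cB_j=0$.

If $\Sigma_l\ne0$, then $|p+\Sigma_l|\ge\rho\Omega$. The symbol $\omega^2/(|\xi|^2-\omega^2)$ of $T$ is then smooth on the ball of radius $(\rho-1)\Omega/2$ around $p+\Sigma_l$. Cutting it off there, we see that $T$ acts on $\psi_l$ by convolution with a kernel that is $O(\Omega^3(1+\Omega|x|)^{-j'})$ for every $j'$. Suppose $\psi_l$ is negligible in $\|\cdot\|_*$ outside a set $E$. Then $\psi_{l+1}$ is negligible outside the intersection of $\operatorname{supp}\phi_{W_{l+1}}$ with the $\Omega^{-1/2}$-neighborhood of $E$. So at the end of a block, $\psi_l$ is negligible outside the intersection of the $\ell/3$-neighborhoods of the wires of that block. The wires are boxes with vertices on a grid of step $\ell$, so this intersection is empty unless they have a common point. This proves the claim.

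In a block of an admissible word, wires of equal class coincide. The carriers of the block sum to zero, so the three classes have the same net multiplicity $\nu$. The phase factor of the block is $1$ if $\nu=0$. Otherwise its wires form a gate $\Gamma$, and the factor is $e^{\ii\nu\gamma_\Gamma}$. Let $\Psi_{p,p'}$ be the sum over admissible words, written in these variables. There are $O(\Omega)$ wires, so there are polynomially many words, and their coefficients are computed as in Section \ref{app:born}. By \eqref{eq:born}, the Lipschitz constant is $O(\sum_{j\le J}(\Omega^3\eps)^j)=o(1)$.
\end{proof}

The second lemma is the converse, for an arbitrary competing medium.

\begin{lemma}[Rigidity]\label{lem:rigid}
There is $c_*\in(0,1/10]$, depending on $a,\alpha,\rho$, such that the following holds for all large $n\le\Omega^{c_*}$, all $\mathsf S$ and all $\theta$. Let $X\in H$ satisfy
\[
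\|X\|_\infty\le\beps,\qquad\sup_\cM|A(X;\cdot)-A(V_\theta;\cdot)|\le\eps^4 .
\]
Put $z_W=\eps^{-1}\int Xb_We^{-\ii h_{i(W)}\cdot x}dx$ and $\tilde\theta_W=\arg z_W$. Then $|z_W|=1+o(1)$, and for every gate there is a sign with
\[
\gamma_\Gamma(\tilde\theta)=\pm\gamma_\Gamma(\theta)+O(n^{-2})\pmod{2\pi}.
\]
\end{lemma}

\begin{proof}
Write $V=V_\theta$, and $\dif{Y}=Y(X)-Y(V)$ for any quantity $Y$. The medium $V$ satisfies the hypotheses too, so every estimate for $X$ also applies to it. Let $r=\lceil2(a+\alpha+1)\rceil$, so that $\Omega^{-r/2}\le\eps$. Let $R=n^{C_1}$, where the absolute constant $C_1$ is chosen in Step 7. The letter $P$ denotes a factor $O(n^C)$ whose exponent may depend on $r$ and $C_1$ but not on $c_*$. We choose $c_*$ last, and in particular $R\le\Omega^{1/2}$. We use $\eps^{1/20}\le\Omega^{-15}$ without further comment.

\paragraph{Step 1: Removing the low frequencies}
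Every $\xi$ with $|\xi|\le2\Omega$ equals $p'-p$ for some pair in $\cM$, and $\hat V(\xi)$ is negligible there. By \eqref{eq:born}, $|\hat X(\xi)|\lesssim\Omega^2\beps^2$ on this ball. Apply to $X$ any smooth frequency cutoff at scale $\Omega$ supported in the ball. The result is $O(\Omega^5\beps^2)$ in $\|\cdot\|_*$, because it obeys this bound pointwise and has a negligible integral at distance more than $1$ from $Q$.

Write $X=X_{\rm lo}+X_{\rm hi}$, using a radial cutoff equal to $1$ for $|\xi|\le\Omega$ and to $0$ for $|\xi|\ge3\Omega/2$. Then $\|X_{\rm hi}\|_*\lesssim\beps$. Let $q=p'-p$ satisfy $|q|\le R$. The terms $\cB_2(X_{\rm lo},X_{\rm hi})$ and $\cB_2(X_{\rm hi},X_{\rm lo})$ involve only frequencies of $X_{\rm hi}$ below $3\Omega/2+R$. In them we may therefore replace $X_{\rm hi}$ by a function that is $O(\Omega^5\beps^2)$ in $\|\cdot\|_*$. Now \eqref{eq:born} gives
\begin{equation}\label{eq:three}
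A(X;p,p')=\hat X(q)+\cB_2(X_{\rm hi},X_{\rm hi})+\cB_3(X_{\rm hi},X_{\rm hi},X_{\rm hi})+O(\Omega^{12}\beps^4).
\end{equation}

\paragraph{Step 2: Continuing in the frequency}
Fix $|q|\le R$ and a unit vector $v\perp q$. For real $|z|\le1/10$, the pair $p=z\Omega v-q/2$, $p'=z\Omega v+q/2$ lies in $\cM$, and
\[
\omega^2/\Omega^2=\varpi(z):=z^2+|q|^2/4\Omega^2 .
\]
For $|\xi|\ge\Omega$ define
\[
w_q(\xi)=\frac{\Omega^2}{|\xi|^2-q\cdot\xi},\qquad u_q(\xi)=\frac{2\Omega\,v\cdot\xi}{|\xi|^2-q\cdot\xi}\in[-3,3].
\]
Let $M_\pm$ be the Fourier multiplier with symbol $w_q/(1\pm zu_q)$. Since $|p+\xi|^2-\omega^2=|\xi|^2+2p\cdot\xi$,
\[
T(X_{\rm hi}e^{\ii p\cdot x})=\varpi\,e^{\ii p\cdot x}M_+X_{\rm hi},\qquad T(X_{\rm hi}e^{-\ii p'\cdot x})=\varpi\,e^{-\ii p'\cdot x}M_-X_{\rm hi}.
\]
The kernel of $T$ is symmetric. So the two nonlinear terms in \eqref{eq:three} sum to $\varpi\,(Z_2+Z_3)$, where
\[
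Z_2=\int e^{-\ii q\cdot x}X_{\rm hi}\,M_+X_{\rm hi}\,dx,\qquad Z_3=\varpi\int e^{-\ii q\cdot x}X_{\rm hi}\,(M_+X_{\rm hi})(M_-X_{\rm hi})\,dx .
\]
Both are holomorphic on the complex disc $|z|\le1/10$, with $|Z_2|\lesssim\beps^2$ and $|Z_3|\lesssim\beps^3$.

The function $\dif{\hat X(q)}+\varpi(z)\dif{Z_2+Z_3}$ is bounded by $1$ on this disc. By \eqref{eq:three}, it is bounded by $\eps^{3.55}$ on the real diameter. In each half-disc, the harmonic measure of the diameter tends to $1$ at the origin. The two-constants theorem therefore bounds the function by $\eps^{3.5}$ on a disc $|z|\le c$, with $c$ absolute. Evaluating at $z=\ii|q|/2\Omega$, where $\varpi$ vanishes, gives $|\dif{\hat X(q)}|\le\eps^{3.5}$. Hence $|\dif{Z_2+Z_3}|\lesssim\eps^{3.5}$ on the circle $|z|=c$.

For a polynomial $f(u)=\sum f_ju^j$ of degree at most $12r$, put $\|f\|=\sum|f_j|$ and
\[
\mathcal L_fZ=\sum_j(-1)^jf_jZ^{(j)}(0)/j!,\qquad\text{so that}\qquad \mathcal L_f\frac1{1+zu}=f(u).
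\]
Let $\cQ_f=\mathcal L_fZ_2$ and $\cC_f=\mathcal L_fZ_3$. Then
\begin{equation}\label{eq:Q}
\cQ_f(X)=(2\pi)^{-3}\int\hat X_{\rm hi}(\xi)\overline{\hat X_{\rm hi}(\xi-q)}\,w_q(\xi)f(u_q(\xi))\,d\xi ,
\end{equation}
and Cauchy's estimates give
\begin{equation}\label{eq:master}
|\dif{\cQ_f+\cC_f}|\lesssim\|f\|\eps^{3.5},\qquad|\cC_f(X)|\lesssim\|f\|\beps^3 .
\end{equation}

\paragraph{Step 3: Confining the spectrum}
Let $d(\xi)=\min\{1,\min_{i\in I}|\xi-h_i|/\Omega\}$ and
\[
E_j(X)=\int|\hat X_{\rm hi}(\xi)|^2\,\frac{\Omega^2}{|\xi|^2}\,d(\xi)^{2j}\,d\xi .
\]
Take $q=0$. Then $u_0(\xi)=v\cdot\kappa(\xi)$, where $\kappa(\xi)=2\Omega\xi/|\xi|^2$. For $|\xi|\ge\Omega$ we have $\min_i|\kappa(\xi)-\kappa(h_i)|\asymp d(\xi)$. Put $\lambda_i=v\cdot\kappa(h_i)$, and call $v$ \emph{separating} if these six numbers are distinct.

Fix $13$ separating unit vectors, any three of them linearly independent. For each of them let $f_{v,j}(u)=\prod_{i\in I}(u-\lambda_i)^{2j}$. Given $\xi$, assign to each $v$ an index $i$ minimizing $|u_0(\xi)-\lambda_i|$. Three of the vectors receive the same index, so $\max_v\min_i|u_0(\xi)-\lambda_i|\asymp d(\xi)$. The integrand in \eqref{eq:Q} is now nonnegative, and therefore
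\begin{equation}\label{eq:psd}
\sum_v\cQ_{f_{v,j}}(X)\asymp E_j(X)\qquad(0\le j\le r).
\end{equation}
The derivative bounds on $\phi_W$ give $E_j(V)\lesssim\eps^2(\ell\Omega)^{-2j}$. In particular $E_r(V)\lesssim\eps^4$. By \eqref{eq:master}, $E_j(X)\lesssim E_j(V)+\beps^3$, so
\begin{equation}\label{eq:E}
E_j(X)\lesssim\eps^2(\ell\Omega)^{-2j}\quad(j=0,1,2),\qquad E_r(X)\lesssim\beps^3 .
\end{equation}

Let $0\le\chi_i\le1$ be the translate to $h_i$ of a smooth radial cutoff equal to $1$ up to radius $\Omega/8$ and to $0$ beyond $\Omega/4$. Define the envelope $F_i$ by requiring that $F_ie^{\ii h_i\cdot x}$ have Fourier transform $\chi_i\hat X=\chi_i\hat X_{\rm hi}$. Then $F_{-i}=\bar F_i$, and \eqref{eq:E} gives
\begin{equation}\label{eq:H1}
\|F_i\|_{H^1(\mathbb R^3)}\lesssim\eps/\ell .
\end{equation}
For $i=1,2,3$, the envelope of $V$ is $\eps\sum_{i(W)=i}e^{\ii\theta_W}\phi_W$, up to a negligible error in $H^1$. Write $\Theta=\operatorname{Re}(F_1F_2F_3)$.

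\paragraph{Step 4: Computing the cubic term}
Let $X_{\rm c}=\sum_{i\in I}F_ie^{\ii h_i\cdot x}$ and $X_{\rm r}=X_{\rm hi}-X_{\rm c}$. On the spectrum of $X_{\rm r}$ we have $d\ge1/8$, so
\[
\int|\hat X_{\rm r}|^2\,\Omega^2|\xi|^{-2}d\xi\lesssim E_r(X)\lesssim\beps^3 .
\]
Thus $\|M_\pm X_{\rm r}\|_2\lesssim\beps^{3/2}$. Replacing $X_{\rm hi}$ by $X_{\rm c}$ in the last two factors of $Z_3$ costs $O(\beps^{7/2})$. The multipliers $M_\pm\chi_i$ have uniformly integrable kernels, so $(M_+X_{\rm c})(M_-X_{\rm c})$ is $O(\beps^2)$ in $L^2$. Its spectrum lies in $|\xi|\le6\Omega$. Replacing the first factor therefore also costs $O(\beps^{7/2})$, which is $O(\eps^3/\Omega)$.

Expand the three factors in carriers. Only the permutations of $(1,2,3)$ and of $(-1,-2,-3)$ contribute, because the spectrum of every other product misses $q$. Put $\bar w=(1+\rho)^{-2}$. On the support of $\chi_i$, the symbol of $M_\pm$ equals
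\[
\frac{\bar w}{1\pm z\lambda_i}+O\Big(\frac{|\xi-h_i|+|q|}{\Omega}\Big).
\]
By \eqref{eq:H1}, freezing the symbol changes an envelope by $\eps P/\Omega$ in $L^2$. All envelopes, before and after this change, are at most $\eps P$ in $H^1\subset L^4$. By H\"older's inequality and $\varpi=z^2+O(R^2/\Omega^2)$,
\[
Z_3=2\bar w^2\,\hat\Theta(q)\sum_{1\le i\ne l\le3}\frac{z^2}{(1+z\lambda_i)(1-z\lambda_l)}+O(\eps^3P/\Omega)\qquad(|z|\le1/10).
\]
Let $v$ be separating, so that no $\lambda_i$ vanishes. Each summand is the second divided difference of $u\mapsto(1+zu)^{-1}$ at the nodes $0,\lambda_i,-\lambda_l$. So $\mathcal L_f$ sends it to
\[
-\frac{f(0)}{\lambda_i\lambda_l}+\frac{f(\lambda_i)}{\lambda_i(\lambda_i+\lambda_l)}+\frac{f(-\lambda_l)}{\lambda_l(\lambda_i+\lambda_l)}.
\]
Since $\lambda_1+\lambda_2+\lambda_3=0$, the terms in $f(0)$ cancel in the sum, and we obtain
\begin{equation}\label{eq:cubic}
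\cC_f(X)=2\bar w^2\,\hat\Theta(q)\sum_{i=1}^3\frac{\lambda_i\big(f(\lambda_i)+f(-\lambda_i)\big)}{\lambda_1\lambda_2\lambda_3}+O(\|f\|\eps^3P/\Omega).
\end{equation}
For $f=f_{v,r}$ the main term vanishes. Returning to \eqref{eq:master} and \eqref{eq:psd}, we improve \eqref{eq:E} to
\begin{equation}\label{eq:Er}
E_r(X)\lesssim\eps^3P/\Omega .
\end{equation}
The energy away from the carriers is now too small to imitate triple scattering.

\paragraph{Step 5: Separating double from triple scattering}
Fix two separating unit vectors $v^\pm$ in the plane of the carriers, with $\pm(v^\pm\cdot h_2)(v^\pm\cdot h_3)>0$. Let $|q|\le R$ and $|q_3|\ge R^{-3}$. Each $v^\pm$ gives a unit vector $v\perp q$, by normalizing $v^\pm-(0,0,v^\pm\cdot q/q_3)$. The numbers $\lambda_i$ of $v$ are those of $v^\pm$, multiplied by a common factor between $R^{-4}/2$ and $1$.

Fix $i\in\{1,2,3\}$. For each of the two directions, Hermite interpolation gives a polynomial $f$ of degree less than $12r$, with $\|f\|\le P$, such that $f-1$ vanishes to order $2r$ at $\lambda_i$ and $f$ vanishes to order $2r$ at the other five nodes. Let $\mathbf 1_i$ be the indicator of $|\xi-h_i|\le\Omega/16$. Since $u_q=u_0+O(R/\Omega)$,
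\[
|f(u_q(\xi))-\mathbf 1_i(\xi)|\le P\,\big(d(\xi)+R/\Omega\big)^r\big(d(\xi-q)+R/\Omega\big)^r .
\]
Let $\cQ^i$ be the integral \eqref{eq:Q} with $\mathbf 1_i$ in place of $f(u_q)$. It does not depend on $v$. By Cauchy--Schwarz and \eqref{eq:Er},
\[
|\cQ_f(X)-\cQ^i(X)|\le P\big(E_r(X)+(R/\Omega)^{2r}E_0(X)\big)\le\eps^3P/\Omega .
\]
With \eqref{eq:master} and \eqref{eq:cubic}, this yields for both directions
\[
\dif{\cQ^i}+2\bar w^2\frac{\lambda_i}{\lambda_1\lambda_2\lambda_3}\dif{\hat\Theta(q)}=O(\eps^3P/\Omega).
\]
For $i=1$, the coefficient $1/(\lambda_2\lambda_3)$ has modulus at least $1$, and its sign differs between the two directions. Subtracting the two relations gives $\dif{\hat\Theta(q)}=O(\eps^3P/\Omega)$. The same bound then holds for every $\dif{\cQ^i}$.

Finally, $\bar w\,\widehat{|F_i|^2}(q)$ is the integral \eqref{eq:Q} with the symbol $\bar w\chi_i(\xi)\chi_i(\xi-q)$. This symbol differs from $w_q\mathbf 1_i$ by $O\big(\Omega^2|\xi|^{-2}(d(\xi)+R/\Omega)\big)$. By Cauchy--Schwarz and \eqref{eq:E}, the two integrals differ by at most $\eps^2P/\Omega$. In summary, for $|q|\le R$ and $|q_3|\ge R^{-3}$,
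\begin{equation}\label{eq:fourier}
\big|\dif{\hat\Theta(q)}\big|\le\eps^3P/\Omega,\qquad\big|\dif{\widehat{|F_i|^2}(q)}\big|\le\eps^2P/\Omega .
\end{equation}

\paragraph{Step 6: Comparing the Dirichlet energies}
Take $q=0$ and a fixed orthonormal basis of separating vectors $v$. For each of them, choose a polynomial $f$ that equals $(u-\lambda_i)^2+O(|u-\lambda_i|^3)$ near $\lambda_i$ and vanishes to third order at the other five nodes. Recall that $|\kappa(\xi)-\kappa(h_i)|=2\Omega|\xi-h_i|/(|\xi||h_i|)$. The sum of the three symbols in \eqref{eq:Q} is therefore
\[
4\bar w^3\Omega^{-2}|\xi-h_i|^2\chi_i(\xi)^2+O\big(\Omega^2|\xi|^{-2}d(\xi)^3\big).
\]
The first part contributes $4\bar w^3\Omega^{-2}\|\nabla F_i\|_2^2$. The second contributes $O((E_1E_2)^{1/2})\le\eps^2P/\Omega^3$. By \eqref{eq:master},
\begin{equation}\label{eq:dirichlet}
\big|\dif{\|\nabla F_i\|_2^2}\big|\le\eps^2P/\Omega .
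\end{equation}

\paragraph{Step 7: Showing that the phases are constant on wires}
Let $g$ be $\eps^{-3}\dif{\Theta}$ or $\eps^{-2}\dif{|F_i|^2}$. By \eqref{eq:H1} and the Sobolev embedding, $\|g\|_1+\|\nabla g\|_1\lesssim\ell^{-3}$. Let $g_R$ be its smooth frequency cutoff to $|q|\le R$. Then $\|g-g_R\|_1\lesssim\ell^{-3}/R$. The part of this ball with $|q_3|<R^{-3}$ has volume $O(1/R)$, so \eqref{eq:fourier} gives $\|g_R\|_\infty\lesssim R^3P/\Omega+\ell^{-3}/R$. Choose $c_*$ so small that every factor $P$ above satisfies $P/\Omega\le R^{-4}$. Then
\begin{equation}\label{eq:L1}
\|g\|_{L^1(Q)}\lesssim\ell^{-3}/R .
\end{equation}

Fix a class $i$. Put $F=F_i/\eps$ and $\phi=\sum_{i(W)=i}\phi_W$, and let $\mathcal W$ be the union of the wires of this class. Since $(|F|-\phi)^2\le\big||F|^2-\phi^2\big|$, \eqref{eq:L1} gives $\||F|-\phi\|_{L^2(Q)}^2\lesssim\ell^{-3}/R$. Because $\nabla\phi=0$ on $\mathcal W$,
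\[
\int_{\mathcal W^c}|\nabla F|^2\ge\int_{\mathcal W^c}\big|\nabla|F|\big|^2\ge2\int\nabla|F|\cdot\nabla\phi-\|\nabla\phi\|_2^2=\|\nabla\phi\|_2^2-2\int(|F|-\phi)\Delta\phi .
\]
By \eqref{eq:dirichlet}, $\|\nabla F\|_2^2\le\|\nabla\phi\|_2^2+O(R^{-4})$. Subtracting, and using $\|\Delta\phi\|_2\lesssim\ell^{-2}$, we find
\[
\int_{\mathcal W}|\nabla F|^2\lesssim\ell^{-7/2}R^{-1/2}.
\]
Up to a negligible error, $z_W=\int Fb_W$. Each wire is a box with sides between $\ell$ and $1$. The Poincar\'e--Sobolev inequality gives $\|F-z_W\|_{L^3(W)}\lesssim n^{C}R^{-1/4}$, where $C$ now denotes an absolute constant. Since $\phi=1$ on $W$, it follows that $|z_W|=1+O(n^CR^{-1/4})$.

On a gate $\Gamma$, the function $\eps^{-3}\Theta(V)$ equals $\cos\gamma_\Gamma(\theta)$, up to a negligible error. Integrating $\Theta$ over $\Gamma$, and using \eqref{eq:L1} and H\"older's inequality, we get
\[
\cos\gamma_\Gamma(\tilde\theta)=\cos\gamma_\Gamma(\theta)+O(n^CR^{-1/4}).
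\]
Choose $C_1$ so that these errors are $O(n^{-4})$. The lemma follows because $\arccos$ is H\"older continuous of order $1/2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:fit}}
\begin{proof}
Suppose that such an algorithm exists. We build a distinguisher that contradicts Assumption \ref{ass:lwe}.

Given $n_0$, set $\Omega=n_0^{\lceil2/c_*\rceil}$. Choose the constant $c$ so that $n_0^{1-c}\le\sigma/(\Omega\sqrt N)$, and choose $J$ so that $\Omega^{3-J}\le\sigma/(\Omega\sqrt N)$. Put $n=n_0\lceil\log_2M\rceil$. For large $n_0$ we have $n\le n_0^2\le\Omega^{c_*}$. Take $m=n^2$ pairs $(\mathbf c_j,b_j)$. Let row $j$ of $\mathsf S$ list the binary digits of the entries of $\mathbf c_j$, and let $\tau_j=2\pi b_j/M$.

Define $\gamma^*$ to be $\tau_j$ at the last gate of row $j$, and $0$ at all other gates. Run the algorithm on
\[
\y^*=\big(\Psi_{p_l,p_l'}(\gamma^*)\big)_{l\le N}+\sigma\boldsymbol\zeta,
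\]
where $\Psi$ is evaluated to accuracy $\Omega^{3-J}$. From the returned coefficients, compute the numbers $z_W$ and phases $\tilde\theta_W$ of Lemma \ref{lem:rigid}. Accept if, for every $j$,
\begin{equation}\label{eq:accept}
t_0(\tilde\theta)+\sum_\nu\mathsf S_{j\nu}t_\nu(\tilde\theta)\quad\text{is within $1/8$ of $\tau_j$ or of $-\tau_j$, modulo }2\pi .
\end{equation}
All of this takes polynomial time.

\paragraph{Case 1: Uniform pairs}
The $\tau_j$ are independent of each other and of $\mathsf S$. Cover $(\mathbb R/2\pi\mathbb Z)^{n+1}$ by a grid of mesh at most $1/(8n+8)$, with $e^{O(n\log n)}$ points. If \eqref{eq:accept} holds, some grid point satisfies all $m$ conditions with tolerance $1/4$. A fixed grid point satisfies each one with probability at most $1/(2\pi)+2/M<1/2$. So we accept with probability at most $e^{O(n\log n)}2^{-n^2}=o(1)$.

\paragraph{Case 2: LWE samples}
If the index $\nu$ corresponds to the digit of weight $2^l$ in coordinate $i$, put $t_\nu=2\pi2^ls_i/M$. With probability $1-o(1)$,
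\[
\tau_j=\sum_\nu\mathsf S_{j\nu}t_\nu+O(n_0^{1-c})\pmod{2\pi}\qquad\text{for all }j.
\]
Condition on such an instance. Give column $2\nu-1$ the phase $t_\nu$, and give all other columns and their copies the phase $0$. In each row, choose the phases of the segments from left to right so that every gate but the last has phase $0$. Call the result $\theta$. By \eqref{eq:row}, the last gate of row $j$ has phase $\sum_\nu\mathsf S_{j\nu}t_\nu$. Hence $\gamma(\theta)=\gamma^*+O(n_0^{1-c})$.

Let $X_0=P^KV_\theta$, which is an allowed truth by \eqref{eq:truth}. By Lemma \ref{lem:sim} and (B1), the mean of $\y^*$ is within $O(\sigma/\Omega)$ of $\cA(X_0)$ in Euclidean norm. So the law of $\y^*$ is within $o(1)$ of \eqref{eq:data} in total variation. With probability at least $\pi_0-o(1)$, we thus have $|\y^*-\cA(X_0)|\le2\sigma\sqrt N\le\delta^5$, and the output describes a medium $X$ that fits the data. The pairs form a $\delta^5$-net, so (B2) gives
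\[
\sup_\cM|A(X;\cdot)-A(V_\theta;\cdot)|\lesssim\delta^5=o(\eps^4).
\]
Lemma \ref{lem:rigid} applies to $X$. The returned coefficients determine each $z_W$ to within $O(1/\Omega)$, since they have accuracy $\delta^2$ and the modes $|k|>3\Omega$ contribute negligibly. The computed phases therefore satisfy $\gamma_\Gamma(\tilde\theta)=\pm\gamma_\Gamma(\theta)+O(n^{-2})$ at every gate. A row has at most $2n+2$ gates. By \eqref{eq:row}, the expression in \eqref{eq:accept} equals $\pm\tau_j+o(1)$, and we accept.

The advantage is at least $\pi_0-o(1)$, which is the desired contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(ii)}
\begin{proof}
Lemma \ref{lem:post} applies with $\mathcal E\lesssim\delta^{-3/40}\log\Omega$. This is $o(\delta^{-1/10})$, and in particular $o(N)$. Under the prior, $\|X\|_\infty\le\delta\sum|k|^{-\alpha}|g_k|$. Since $\alpha>3$, the sum has bounded mean and sub-Gaussian tails, uniformly in $K$. Since $\beps/\delta\ge\delta^{-1/20}$,
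\[
\mu_0(\|X\|_\infty>\beps)\le\exp(-c\,\delta^{-1/10})=o(e^{-\mathcal E}).
\]
By Lemma \ref{lem:post}, uniformly over $X_0\in\cU^K$, a posterior draw satisfies
\[
\|X\|_\infty\le\beps\qquad\text{and}\qquad|\cA(X)-\y|\le10\sigma\sqrt N\le\delta^5
\]
with probability $1-o(1)$. That is, it fits the data.

Suppose a polynomial-time sampler had error at most $1-2\pi_0$ for all large $\Omega$, with $\pi_0>0$. With probability at least $\pi_0$, it would return the rounded coefficients of a medium in $H^K$ that fits the data. If $K<3\Omega$, the remaining coefficients are zero. This contradicts Theorem \ref{thm:fit}. Corollary \ref{cor} is a special case.
\end{proof}

\end{document}
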